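# Concurrent Stochastic Games with Energy, Mean-Payoff and Parity Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller may have to keep its energy non-negative, meet an $\omega$-regular specification and earn given long-run average rewards, all on the same run. We solve the conjunction of one energy condition, a parity condition and any number of lim-inf mean-payoff thresholds in finite concurrent stochastic games. Each threshold may be strict or non-strict, and is treated exactly.

We show that the limit of the value, as the initial credit grows, is an effectively semi-algebraic function of the thresholds. For rational thresholds, the almost-sure, limit-sure and positive-value problems are decidable, and the value for a given credit can be approximated to any precision. With zero costs, this yields the exact values of concurrent games with multi-dimensional mean-payoff-parity objectives.

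## I. Introduction

**Context.** In a concurrent stochastic game, two players repeatedly choose actions at the same time, and the pair of actions determines a distribution over the next state. Markov decision processes (MDPs) and turn-based games are special cases. Three kinds of requirements are common in synthesis: energy conditions model a resource that must not run out, parity conditions model correctness, and mean-payoff conditions model performance.

**Our Focus and Motivation.** Mayr, Schewe, Totzke and Wojtczak [1] solved energy-parity MDPs by composing strategies for the three pairwise combinations of energy storage, positive mean-payoff and parity. In their work the mean-payoff is the drift of the energy itself. A system usually spends energy in order to earn something else. We therefore study all three conditions together, with rewards that are independent of the energy costs.

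**Status Quo.** For energy-parity objectives in turn-based stochastic games, almost-sure winning is decidable [2] and values can be approximated [3]. Less is known about energy combined with mean-payoff. In MDPs, the optimal expected mean-payoff under an energy constraint can be approximated [4], and almost-sure winning is decidable for *strict* thresholds [5]. Turn-based games without chance are solved in [6]. Without energy, turn-based stochastic games are solved for mean-payoff-parity [7], [9] and for several mean-payoffs [8]. For concurrent games, expected mean-payoff [10] and parity [11] are well understood separately; see [12] for recent approximation algorithms.

Two obstacles stand in the way of the full conjunction. At a non-strict threshold, all drifts may be forced to vanish, so that fluctuations decide the outcome. In a concurrent game, the controller may also have to pay for every gain with a small risk of losing. The infinitely many risks taken for energy, for each reward and for parity must then have a small sum.

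**Our contributions** concern finite concurrent stochastic games with one energy dimension, a parity condition and finitely many lim-inf mean-payoff thresholds.

*1)* The *limit value*, which is the supremum of the values over all initial credits, is an effectively semi-algebraic function of the thresholds. For rational thresholds it is a computable algebraic number.

*2)* For rational thresholds, the almost-sure, limit-sure and positive-value problems are decidable. The least sufficient credits and the sets of achievable thresholds are computable.

*3)* For rational thresholds, the value at a given credit can be approximated to any precision.

*4)* The proofs rest on finite *certificates*. These put small prices on energy and rewards, and require the expected gain of a step to exceed a large multiple of its second moment. We show that certificates exist for all small prices, and that they can be combined even when energy and rewards are priced on unrelated scales.

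As far as we know, 1)–3) are new already for turn-based stochastic games with energy and one mean-payoff threshold. The same holds for 1) in concurrent games with mean-payoff-parity objectives and no energy.

**Related work.** Limit values and bailout strategies come from [1], and the objective $\mathsf{Gain}$ from [2]. Approximation by truncating the counter follows [20], [3]. Varying a price slowly with the accumulated reward is the idea of Blackwell and Ferguson [13] and of Mertens and Neyman [10]. Obtaining the required rates from semi-algebraicity goes back to Bewley and Kohlberg [14]. Our certificates resemble Everett's conditions for recursive games [15]. We handle several rewards by Blackwell's approachability method [16], using multiplicative weights with a floor as in [17]. Value classes are taken from [18], and the recursion on priorities from [19], [7].

**Outline of the Paper.** Section II fixes notation and Section III states the results. Section IV derives certificates from values, and Section V turns certificates into strategies. Section VI computes limit values. Sections VII and VIII treat a given initial credit, and Section IX recalls lower bounds.

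## II. Notations

We write $\|\cdot\|$ for the maximum norm and $|q|$ for the sum of the entries of a non-negative vector $q$.

**Games.** A *game* $G$ has finite sets $V$ of states and $E$ of edges. Every edge $e$ has a source state. It either has a target state, or is *terminal* and has a payoff $x(e)\in[0,1]$. Parallel edges are allowed. Terminal edges occur only in auxiliary games.

At a state $s$, the players Max (he) and Min (she) simultaneously choose from finite non-empty sets of actions. Their choices determine a rational distribution over the edges with source $s$. Both observe the whole history. A *strategy* maps histories to distributions over actions. By Kuhn's theorem we may also let strategies remember private random choices. A play either ends with a terminal edge or is an infinite *run*.

**Objective Functions.** An *objective* $\mathsf{Obj}$ is a Borel set of runs. A play pays $x(e)$ if it ends with $e$, pays $1$ if it is a run in $\mathsf{Obj}$, and pays $0$ otherwise. Games with bounded Borel payoffs have a value, even with countably many states [22], [23]. We write $\mathrm{Val}^G(\mathsf{Obj})\in[0,1]^V$ for the vector of values. An objective is *prefix-independent* if adding or removing a finite prefix does not affect membership.

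States carry priorities in $\mathbb N$. Edges carry a cost $\mathit{cost}(e)\in\mathbb Z$ and rewards $r_1(e),\dots,r_m(e)\in\mathbb Q$. Let $W\ge1$ bound the absolute costs. We use the following objectives.

- $\mathsf{PAR}$: the least priority seen infinitely often is even.
- $\mathsf{EN}(k)$: every prefix has total cost at least $-k$.
- $\mathsf{Gain}=\bigcup_k\mathsf{EN}(k)$.
- $\mathsf{MP}(\vartheta)$, for $\vartheta\in\mathbb R^m$: for each $i$, $\liminf_n\frac1n\sum_{j<n}r_i(e_j)\rhd_i\vartheta_i$. The relations $\rhd_i\in\{\ge,>\}$ are part of the input.

A *weight* is a function $\omega:E\to\mathbb R$. An objective *bounds* $\omega$ if the partial sums of $\omega$ are bounded below on each of its runs.

**Basic Tools.** The following two lemmas are standard.

**Lemma 1 (Cutting).** *The value is unchanged if the play is ended at a stopping time and then pays the value of the remaining game. It is also unchanged if Min is given the option to end the play for that payoff at any time.*

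*Proof.* Wherever the play would be ended, either player can switch to an $\varepsilon$-optimal strategy for the remaining game. ∎

A *phase* is a strategy with a stopping time, at which it *returns*. A phase of Max may also *give up*. Relative to a vector $Y\in[0,1]^V$, its *outcome* is $Y(t)$ if it returns at state $t$, is $0$ if Max gives up, and is the payoff of its play otherwise.

**Lemma 2 (Concatenation).** *Let $\mathsf{Obj}$ be prefix-independent. Suppose that, for every $\varepsilon>0$, Min can play successive phases such that*

- *the $j$-th phase, started at $s$, has conditional expected outcome at most $Y(s)+\varepsilon2^{-j}$, and*
- *almost all plays with infinitely many phases pay $0$.*

*Then $\mathrm{Val}(\mathsf{Obj})\le Y$. Dually, $\mathrm{Val}(\mathsf{Obj})\ge Y$ if Max can ensure expected outcomes of at least $Y(s)-\varepsilon2^{-j}$ and almost all plays with infinitely many phases pay $1$.*

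*Proof.* Let $Z_j$ be the outcome of phase $j$, or $Z_{j-1}$ if there is no such phase. The payoff is at most $\liminf Z_j$ in the first case and at least $\limsup Z_j$ in the second. Apply Fatou's lemma. ∎

A set is *semi-algebraic* if it is first-order definable in $(\mathbb R,+,\cdot,<)$ with real parameters. It is *effectively* so if a defining formula with rational coefficients can be computed. Sentences with algebraic coefficients are decidable, and a number that is definable with such coefficients is algebraic. See [24] for this and for the results used next.

**Fact 3.**

*(a) A semi-algebraic family of non-empty sets has a semi-algebraic choice function.*

*(b) Let $A\subseteq(0,\rho_0]\times(0,1)$ be semi-algebraic and upward closed in its first coordinate. Suppose that, for each $\rho$, it contains $(\rho,g)$ for all small $g$. Then, for every small enough rational $\beta>0$, it contains $(g^\beta,g)$ for all small $g$.*

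*(c) Let $f:(0,g_0]\times(0,1]\to(0,1]$ be semi-algebraic and non-decreasing in its second argument. Then there is an $N\ge 1$ with $f(g,\xi)>(g\xi)^N$ for all small $g$ and all $\xi$.*

*Proof.* Part (a) is standard. For (b), the function $g\mapsto\inf\{\rho:(\rho,g)\in A\}$ is semi-algebraic and tends to $0$, so near $0$ it is bounded by a positive power of $g$. For (c), cell decomposition shows that $f$ is continuous on some set $\{0<g\le g_1,\ 0<\xi\le g^{n}\}$. There, $1/f$ is a continuous semi-algebraic function of $(1/g,1/\xi)$ on a closed set, and hence polynomially bounded. Now use $f(g,\xi)\ge f(g,\xi g^n)$. ∎

## III. Mean-Payoff and Parity Conditions under Energy Constraints

Put
$$O=\mathsf{PAR}\cap\mathsf{MP}(\vartheta),\qquad v(s,k)=\mathrm{Val}(\mathsf{EN}(k)\cap O)(s),\qquad \mathrm{LVal}(s)=\sup_k v(s,k).$$
The pair $(s,k)$ is *positive* if $v(s,k)>0$ and *limit-sure* if $v(s,k)=1$. It is *almost-sure* if some strategy of Max achieves $\mathsf{EN}(k)\cap O$ from $s$ with probability $1$ against every strategy of Min.

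**Example 4.** Consider a one-state MDP of priority $0$ with the condition that the mean-payoff is at least $0$. The action *work* has reward $0$ and cost $\pm1$, decided by a fair coin. The action *rest* has reward $-1$ and cost $+1$. Resting only at energy $0$ wins almost-surely, because the reflected random walk is null recurrent. No finite-memory strategy does so.

Now let *rest* have cost $0$. Each condition can still be met on its own, and the averages of cost and reward can both be kept at $0$. Yet the limit value is $0$, since the reward condition forces infinitely many coin tosses.

**Example 5.** In the Big Match [13], Min plays left or right. If Max waits, the cost is $+1$ or $-1$, respectively. If he acts, the play moves to a losing or a winning sink, respectively. The function $(k+1)/(2k+4)$ satisfies the one-step equation for $\mathsf{EN}(k)$, and a fair coin holds Max to $1/2$. So the limit value is $1/2$. By always playing left, Min can nevertheless avoid the winning sink. Hence limit values are not the reachability values that they are in MDPs [1].

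Our two main results hold for all finite concurrent stochastic games.

**Theorem 6.** *We have $\mathrm{LVal}=\mathrm{Val}(\mathsf{Gain}\cap O)$, and this vector is an effectively semi-algebraic function of $\vartheta$. For rational $\vartheta$, its entries are computable algebraic numbers.*

**Theorem 7.** *(1) For each of the properties almost-sure, limit-sure and positive, the set of thresholds $\vartheta$ for which $(s,k)$ has the property is effectively semi-algebraic. If some credit suffices at $s$, then the credit $|V|(W+1)$ suffices.*

*(2) For rational $\vartheta$ and $\varepsilon>0$, one can compute a rational number within $\varepsilon$ of $v(s,k)$.*

**Remark 8.** If all costs are zero, Theorem 6 computes $\mathrm{Val}(\mathsf{PAR}\cap\mathsf{MP}(\vartheta))$ exactly.

From now on we subtract the thresholds from the rewards. So $\vartheta=0$, and the rewards are real parameters. Note that $\mathsf{Gain}\cap O$ bounds $\mathit{cost}$ and, for every $\delta>0$, each weight $r_i+\delta$.

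## IV. Fair Games and Certificates

In this section $\mathsf{Obj}$ is any prefix-independent objective that bounds some weights $\omega_1,\dots,\omega_l$. In the game *with credit $k$*, a play pays $0$ if some $\omega_i$ sums to less than $-k$ on a prefix of non-terminal edges. All other payoffs are unchanged.

**Lemma 9.** *As $k\to\infty$, the value with credit $k$ converges to $\mathrm{Val}(\mathsf{Obj})$.*

*Proof.* Let $v_k$ be the value with credit $k$, and let $Y=\lim_k v_k\le\mathrm{Val}(\mathsf{Obj})$. Let the integer $R$ bound all $\|\omega_i\|$. Given $M$, let $T$ be the first time that some sum is below $-M$. With credit $k\geq M+R$, the game remaining at $T$ has value at least $v_{k-M-R}$. Apply Lemma 1 and let $k\to\infty$. This gives Min a phase that returns at $T$ and has expected outcome at most $Y(s)+\varepsilon$.

In her $j$-th phase, started at time $n$, she takes $M=j+Rn$. If there are infinitely many phases, some weight is unbounded below, so the run is not in $\mathsf{Obj}$. Lemma 2 gives $\mathrm{Val}(\mathsf{Obj})\le Y$. ∎

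In particular, $\mathrm{LVal}=\mathrm{Val}(\mathsf{Gain}\cap O)$.

**Definition 10.** Fix a *level* $u\in(0,1]$. The game $G$ is *$u$-fair* if every state has value $u$ when Min has the option to *stop* the play at any time for payoff $u$.

Let $0<\rho\le u/10$, let $\omega$ be a weight and let $h\in\mathbb R^V$, where $\|\omega\|,\|h\|\le\rho^2$. For a non-terminal edge $e$ from $s$ to $t$, put
$$\Delta(e)=h(t)-h(s)+\omega(e).$$
The game $G[\rho,\omega,h]$ is obtained by making each such edge with $\Delta(e)\ne0$ terminal, with payoff $u-\rho+\Delta(e)-\Delta(e)^2/\rho\in[0,1]$. We call $h$ a *$\rho$-certificate* for $\omega$ if $G[\rho,\omega,h]$ is $(u-\rho)$-fair.

The *gain* of an edge $e$ of $G$ is $x(e)-u+\rho$ if $e$ is terminal, and $\Delta(e)-\Delta(e)^2/\rho$ otherwise. We call $h$ a *local $\rho$-certificate* for $\omega$ if, at every state, some mixed action of Max has non-negative expected gain against all actions of Min.

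Every certificate is a local one, since Min may stop after one step. Both properties persist when $\rho$ grows, since no payoff decreases relative to the level $u-\rho$.

**Lemma 11.** *Let $G$ be $u$-fair. For every $\rho$ there is a $\gamma>0$ such that every weight $\omega=\sum_ig_i\omega_i$ with $0\le g_i\le\gamma$ has a $\rho$-certificate.*

*Proof.* Put $\mu=\rho^2/8$ and $\xi=\mu/16$. By Lemma 9 there is a $k$ such that $G$, with the stop option and credit $k$, has value greater than $u-\mu/8$ at every state. Call this the *real game*. Choose $\gamma$ so that $\|\omega\|\le\rho^2$ and $l\gamma k\le\xi$. While the credit is not exceeded, the sum of $\omega$ is then at least $-\xi$.

*An iteration.* Let $\varphi(\Delta)=\Delta-\Delta^2/\rho$ on $[-\rho/2,\rho/2]$, extended continuously by constants. For $z\in[-\mu,0]^V$ and $y\in[-\mu,0]$, let $Q(z,s,y)$ be the value of the following *stage game* from $s$.

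- Min may stop after any positive number of steps. If she stops at $t$, with accumulated weight $w$, the payoff is $\varphi(z(t)-y+w)$.
- If she never stops, the payoff is that of $G$ minus $(u-\rho)$.

The function $Q$ is continuous, non-decreasing in $z$ and non-increasing in $y$. Put $z_0=0$. Let $z_{j+1}(s)$ be the largest $y\in[-\mu,0]$ with $Q(z_j,s,y)\ge0$, or $-\mu$ if there is none. The sequence $(z_j)$ is non-increasing, and continuity gives
$$z_{j+1}(s)<0\ \Longrightarrow\ Q(z_j,s,z_{j+1}(s))\le0.\tag{1}$$

Suppose that $z_j(s)>-\mu$ for all $j$ and $s$. Then $h=\lim_j z_j$ satisfies $Q(h,s,h(s))\ge0$ for all $s$. This stays true if Min must stop, at the latest, after the first edge with $\Delta\neq0$. The resulting game is $G[\rho,\omega,h]$ with the stop option, shifted by $u-\rho$. So $h$ is a certificate. It remains to rule out that $z_j(s)=-\mu$ for some $j$ and $s$.

*A strategy for Min.* In that case, Min plays the real game from $s$ in stages. After $i$ stages, at state $t$ with total weight $w$, put $Y=z_{j-i}(t)+\mu+w$. Initially $Y=0$. While the credit is not exceeded, $Y\ge w\ge-\xi$.

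If $Y\ge\mu/2$, she stops the real game. Otherwise $z_{j-i}(t)<0$, and hence $i<j$. By (1) she can play the stage game $(z_{j-i-1},t,z_{j-i}(t))$ with expected payoff at most $\xi/j$. When that strategy stops, the stage ends, and $Y$ has changed by the argument $\Delta$ of $\varphi$.

Let $\Theta(Y)=Y-2Y^2/\rho$ for $Y\le\rho/4$, and let $\Theta$ be constant beyond. At the start of a stage, $|Y|\le\mu/2$, so $a=\Theta'(Y)$ is within $\rho/4$ of $1$. We have
$$\Theta(Y+\Delta)\le\Theta(Y)+a\,\varphi(\Delta).\tag{2}$$
Indeed, for $Y+\Delta\le\rho/4$ the increment of $\Theta$ is $a\Delta-2\Delta^2/\rho\le a(\Delta-\Delta^2/\rho)\le a\varphi(\Delta)$. For larger $\Delta$, the left side of (2) is constant and the right side is non-decreasing.

Consider the first stage in which the play ends, goes on forever or exceeds the credit, or after which Min stops the real game. Let $p$ be its stage payoff, and put $S=\Theta(Y)+ap$, with $Y$ and $a$ taken at its start. By (2), $S$ is at most the sum of the terms $ap$ over all stages up to this one. There are at most $j$ of them, so $\mathbb E S\le2\xi$.

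Let $\pi$ be the payoff of the real game. In the first three cases $p\ge\pi-u+\rho$, and so $S\ge-2\xi+\pi-u+3\rho/4$. In the remaining case $\pi=u$ and $S\ge\Theta(\mu/2)\ge\mu/4$. Thus $S\ge\pi-u+\mu/4$ always. Hence $\mathbb E\pi\le u-\mu/8$ against every strategy of Max, which contradicts the choice of $k$. ∎

For the rest of the paper, fairness and certificates refer to $\mathsf{Gain}\cap O$. For *prices* $g\ge0$ and $q\in\mathbb R_{\ge0}^m$, and for $\delta>0$, put
$$\omega_{g,q,\delta}=g\cdot\mathit{cost}+\sum_iq_i(r_i+\delta).$$

**Definition 12.** At level $u$, the game $G$ passes

- the *boost test* if, for every $\rho$ and all small enough $g>0$, the weight $g\cdot\mathit{cost}$ has a $\rho$-certificate;
- the *balance test* if, for all $\rho$ and $\delta$ and all small enough $g$ and $|q|$, the weight $\omega_{g,q,\delta}$ has a local $\rho$-certificate.

By Lemma 11, a $u$-fair game passes both tests. The balance test is a first-order condition. The boost test refers only to games without an energy condition: costs telescope along the runs of $G[\rho,g\cdot\mathit{cost},h]$, so all these runs lie in $\mathsf{Gain}$.

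**Example 13.** The balance test alone does not imply fairness. Take two states of priority $0$ with self-loops of cost $0$ and rewards $(1,-1)$ and $(-1,1)$. Max can switch between them at cost $-1$. For any prices, one of the loops has non-negative weight, and the balance test is passed at level $1$. But $\mathsf{Gain}$ permits only finitely many switches, so the value is $0$.

## V. From Certificates to Strategies

Fix a game $G$ and a level $u$. In this section a phase has outcome $u$ when it returns. It is *$\varepsilon$-good* if it guarantees an expected outcome of at least $u-\varepsilon$ from every state. It *respects* $(k,k',\delta)$ if, unless Max has given up, its first $n$ non-terminal edges have total cost at least $-k$ and total rewards at least $-k'-\delta n$, for all $n$.

We construct one phase that collects energy and one that lets time pass. Both lower the price of energy as the energy grows. The quadratic term in the certificates pays for these price changes, by the following deterministic device.

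An *account* follows a cost sum $c$, initially $0$, through a sequence of *epochs*. Each epoch has a price $g$ and an accuracy $\rho=g^\beta$. At the start of an epoch, the user chooses a *bias* in $[-\rho^2,\rho^2]$. A *booking* adds an integer $d$ with $|d|\le W$ to $c$ and moves the bias within this interval. Its *amount* $\Delta$ is $gd$ plus the change of the bias. After a booking, the account may start a new epoch.

**Lemma 14.** *Given rationals $0<\beta\le1/16$, $0<\varepsilon\le1/2$ and $g_*>0$, one can compute a $k\in\mathbb N$ for which there is an account as follows. All its epochs have $g\le g_*$ and $\rho\le\varepsilon$. It maintains a balance $B\le0$, initially at least $-\varepsilon$, and a multiplier $a\in[1-\varepsilon,1+\varepsilon]$, such that:*

1. *A booking changes $B$ by at least $a\Delta-\Delta^2/(8\rho)$, with $a$ and $\rho$ taken before the booking. If $\Delta=0$, then $B$, $a$ and the epoch are unchanged.*
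2. *If $c<-k$, then $B\le-1$.*
3. *As long as $c$ has not exceeded $H\geq 0$, the price lies in a fixed finite set and is at least $(k+H)^{-2}$.*

*Proof.* Put $\alpha=\beta/2$. Every estimate below holds once the integer $\kappa_0$ exceeds a computable bound. Let $F(y)=-y^{-\alpha}$ for $y\ge\kappa_0$, and continue $F$ along its tangent for $y<\kappa_0$.

Consider an epoch that starts with $\kappa_0+c=y$, and put $\kappa=\max(y,\kappa_0)$. Its price is $g=F'(y)=\alpha\kappa^{-1-\alpha}$, so that $\rho\le\kappa^{-2\alpha}$. With $Y$ the sum of the amounts booked in this epoch, put
$$B=F(y)+Y-\frac{Y^2}{8\rho},\qquad a=1-\frac{Y}{4\rho}.$$
A new epoch starts as soon as $|Y|\ge\rho^{5/4}$. Between bookings we thus have $|a-1|\le\rho^{1/4}$ and $B\le F(y)+\rho\le0$. Within an epoch, item 1 holds with equality.

We check that starting a new epoch does not decrease $B$. Let $y'$ be the current value of $\kappa_0+c$. Then $|Y-g(y'-y)|\le2\rho^2$, and every amount is at most $3\rho^2$ in absolute value. So $|y'-y|\le3\rho^{5/4}/g\le\kappa/2$ throughout the epoch. Between $y$ and $y'$ we therefore have
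$$|F''|\le16\alpha\kappa^{-2-\alpha}\le(16/\alpha)\,\rho^{-1/2}g^2.$$
At the end of the epoch, $g|y'-y|\le2|Y|$ and $\rho^2\le\rho^{-1/2}Y^2$. Taylor's formula gives
$$F(y')\ \ge\ F(y)+Y-(2+32/\alpha)\,\rho^{-1/2}Y^2\ \ge\ F(y)+Y-\frac{Y^2}{8\rho}.$$
This proves item 1.

Let $k=\lceil\kappa_0+1/F'(\kappa_0)\rceil$. If $c<-k$, then $y'<-1/F'(\kappa_0)$, and $|y'-y|\le\kappa/2$ forces $y\le\kappa_0-1/F'(\kappa_0)$. So $B\le F(\kappa_0)-1+\rho\le-1$. Item 3 holds because $\kappa$ is an integer in $[\kappa_0,\kappa_0+H]$ and $g\ge\kappa^{-2}$. ∎

**Lemma 15 (Boosting).** *Let $G$ pass the boost test. Assume that the set of pairs $(\rho,g)$ for which $g\cdot\mathit{cost}$ has a $\rho$-certificate is semi-algebraic. Then for every $\varepsilon>0$ there is a $k$ with the following property. For all $H\geq 1$ and $\delta>0$, there are a $k'$ and an $\varepsilon$-good phase that respects $(k,k',\delta)$ and returns only with total cost at least $H$.*

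*If that set is given by a formula with algebraic coefficients and $\varepsilon$ is rational, then $k$ is computable.*

*Proof.* By Fact 3(b) there are $\beta\le1/16$ and $g_*$ such that $g\cdot\mathit{cost}$ has a $g^\beta$-certificate $h_g$ for each $g\le g_*$. In the effective case we find $\beta$ and $g_*$ by search. Max opens an account, uses $h_g(s)$ as the bias at state $s$, and books every non-terminal edge. He returns when $c\ge H$ and gives up when $c<-k$.

He plays in *segments*. A segment ends with the first edge that is terminal in $G[\rho,g\cdot\mathit{cost},h_g]$. Until then all amounts are $0$, so $g$ and $a$ stay fixed. In segment $j$ he plays $\varepsilon2^{-j}$-optimally in that game with the stop option. If he returns or gives up in the middle of a segment, we count this as a stop by Min.

Let $p_j$ be the payoff of segment $j$ minus $(u-\rho)$, and let $a_j$ be its multiplier. Let $S_J=\sum_{j\le J}a_jp_j$, summed over the segments that occur. By fairness, $\mathbb ES_J\ge-2\varepsilon$.

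A segment that ends with an amount $\Delta\ne0$ has $p=\Delta-\Delta^2/\rho$. It therefore changes $B$ by at least $ap+\Delta^2/(4\rho)$. Together, these segments contribute at most $B+\varepsilon-\sum\Delta^2/(4\rho)$ to $S_J$, and hence $S_J\le2$. By Lemma 14(3), only finitely many non-zero values of $\Delta^2/\rho$ occur. So $S_J\to-\infty$ if there are infinitely many segments. By Fatou's lemma this has probability $0$, and the final sum $S$ satisfies $\mathbb ES\ge-2\varepsilon$.

A stopped segment contributes $0$. A segment in which the play of $G$ ends or goes on forever, with payoff $\pi$, contributes $a(\pi-u+\rho)\le\pi-u+2\varepsilon$. Moreover, $B\le0$ always, and $B\le-1$ when Max gives up. So the outcome is at least $u+S-3\varepsilon$, and the phase is $5\varepsilon$-good.

It remains to control the rewards. Store $c\in[-k,H)$ in the state, and turn returning and giving up into terminal edges with payoffs $u$ and $0$. We have shown that this finite game has value at least $u-5\varepsilon$ wherever $c=0$. Lemma 9, for the weights $r_i+\delta$, gives a $k'$ and a $6\varepsilon$-good phase as required. Rescale $\varepsilon$. ∎

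To control several rewards, Max must keep changing their prices. Example 13 shows that he cannot afford this if every change costs a fixed amount of energy. The next lemma shows that the boost test makes these changes cheap, at a polynomial rate.

**Lemma 16.** *Let $G$ pass the balance test. Suppose that it passes the boost test or has only zero costs. Fix $\delta>0$. Then there are rationals $0<\beta\le1/16$, $\beta'>0$ and $0<g_*<1$, and vectors $h_g$ for $0<g\le g_*$, with the following property. Whenever $0<\eta\le g^{1/8}$ and $|q|\le\eta$, the weight $\omega_{g,q,\delta}$ has a local $g^\beta$-certificate within distance $2\eta^{\beta'}$ of $h_g$.*

*Proof.* Call $h_0$ *stable* for $(\rho,g)$ if $\|h_0\|\le\rho^2$ and, for every $\xi>0$, there is an $\eta>0$ such that each $\omega_{g,q,\delta}$ with $|q|\le\eta$ has a local $\rho$-certificate within $\xi$ of $h_0$. This is a first-order condition, and it persists when $\rho$ grows.

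We first show that, for each $\rho$, stable vectors exist for all small $g$. With zero costs, $h_0=0$ is stable by the balance test. Otherwise let $h_0$ be a $(\rho/2)$-certificate for $g\cdot\mathit{cost}$, with increments $\Delta_0$. Apply Lemma 11 to the $(u-\rho/2)$-fair game $G'=G[\rho/2,g\cdot\mathit{cost},h_0]$. For each small $\rho'$ and all small $q$, it gives a local $\rho'$-certificate $h_1$ for $\omega_{0,q,\delta}$ in $G'$. Its increments satisfy $|\Delta_1|\le3\rho'^2$.

For the weight $\omega_{g,q,\delta}$, the vector $h_0+h_1$ has increments $\Delta=\Delta_0+\Delta_1$. We compare its gains in $G$ with those of $h_1$ in $G'$.

- On terminal edges of $G$: $\ x-u+\rho\ge x-(u-\rho/2)+\rho'$.
- If $\Delta_0=0$: $\ \Delta-\Delta^2/\rho\ge\Delta_1-\Delta_1^2/\rho'$.
- If $\Delta_0\ne0$: $\ \Delta-\Delta^2/\rho\ge\Delta_0-2\Delta_0^2/\rho+\rho'$.

All three inequalities hold for small $\rho'$, the last because it is strict at $\Delta_1=\rho'=0$. So $h_0+h_1$ is a local $\rho$-certificate within $\rho'^2$ of $h_0$, and $h_0$ is stable.

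By Fact 3(a,b) and the balance test, there is a $\beta\le1/16$ such that two things hold for all small $g$. First, there is a vector $h_g$, semi-algebraic in $g$, that is stable for $(g^\beta,g)$. Second, every $\omega_{g,q,\delta}$ with $|q|\le g^{1/8}$ has a local $g^\beta$-certificate.

Let $f(g,\xi)$ be the supremum of the $\eta\le1$ that witness the stability of $h_g$ for $\xi$. Take $N$ from Fact 3(c), and put $\beta'=\beta/N$. If $\eta\ge g^{2N}$, then any local $g^\beta$-certificate is within $2g^{2\beta}\le2\eta^{\beta'}$ of $h_g$. Otherwise $\xi=\eta^{1/(2N)}$ satisfies $\eta\le(g\xi)^N<f(g,\xi)$, so there is one within $\xi\le\eta^{\beta'}$. ∎

**Lemma 17 (Waiting).** *Let $G$ be as in Lemma 16. For all $\varepsilon,\delta>0$ there is a $k$ such that, for every $T$, some $\varepsilon$-good phase respects $(k,k,\delta)$ and returns only after exactly $T$ steps.*

*Proof.* It suffices to achieve $5\varepsilon$ and $5\delta$. Let $R=4+\max_i\|r_i\|$. We may assume $\delta\le1$ and $\varepsilon\le\delta/R$. Put $\theta=\delta/R^2$. Take $\beta$, $\beta'$, $g_*$ and $h_g$ from Lemma 16, with $g_*$ so small that $R^2g_*^{1/16}\le\delta$. Open an account, and call its credit bound $k_0$. Fix an integer $D\ge2/\beta'$.

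*The strategy.* Divide time into blocks $b=b_0,b_0+1,\dots$ of lengths $b^D$, where $b_0$ is large. Max keeps *stakes* $p_1,\dots,p_m$, initially $0$.

- At the start of block $b$, he adds $b^{-2}$ to each stake. If now $|p|\ge1$, he gives up. Otherwise he fixes $q=\theta p/b^D$ for this block.
- After each edge, he subtracts $q_i(r_i+3\delta)$ from $p_i$. The stakes stay positive, since $\theta R\le1/4$.
- He gives up if $c<-k_0$. Otherwise he returns at time $T$.

During block $b$, Lemma 14(3) gives $g\ge(k_0+Wb^{D+1})^{-2}$. So $|q|\le b^{-D}\le g^{1/8}$ if $b_0$ is large. Whenever an epoch or a block starts, Max can therefore choose a local $\rho$-certificate $h$ for $\omega_{g,q,\delta}$ within $2b^{-2}$ of $h_g$. He plays its mixed actions, uses $h(s)$ as the bias, and books each non-terminal edge. Between two blocks he books the change of $h(s)$ with $d=0$.

*The outcome.* Consider $\Phi=B-|p|$. Take a non-terminal edge with amount $\Delta$, and put $\nu=\sum_iq_i(r_i+\delta)$, so that $|\nu|\le R|q|$. The gain of this edge is $(\Delta+\nu)-(\Delta+\nu)^2/\rho$. The edge changes $\Phi$ by at least
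$$a\Delta-\frac{\Delta^2}{8\rho}+\nu+2\delta|q|\ \ge\ a\Big((\Delta+\nu)-\frac{(\Delta+\nu)^2}{\rho}\Big).$$
Here we used $\Delta^2\le2(\Delta+\nu)^2+2\nu^2$, together with $|a-1||\nu|\le\delta|q|$ and $\nu^2/\rho\le R^2g^{1/16}|q|\le\delta|q|$.

Passing from block $b$ to the next books an amount of absolute value at most $\min(4b^{-2},2\rho^2)$ and raises the stakes. This lowers $\Phi$ by at most $(8+m)b^{-2}$. For large $b_0$, these losses sum to at most $\varepsilon$, and $\Phi\ge-2\varepsilon$ at the first step.

Let $S$ be the sum, over the at most $T$ steps, of $a$ times the gain. Then $\mathbb ES\ge0$. The non-terminal edges contribute at most $\Phi+3\varepsilon$ to $S$, where $\Phi$ is taken at the end. A terminal edge $e$ contributes at most $x(e)-u+2\varepsilon$. Also $\Phi\le0$ always, and $\Phi\le-1$ when Max gives up. So the outcome is at least $u+S-5\varepsilon$.

*The rewards.* Fix $i$, and let $y_j$ be the average of $r_i+3\delta$ over block $j$. If Max plays block $b'$, then for all $b_0\le b\le b'$ the stake at the start of block $b'$ satisfies
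$$1>p_i\ge b^{-2}\prod_{b\le j<b'}(1-\theta y_j).$$
Since $\ln(1-z)\ge-z-z^2$ for $|z|\le1/2$, it follows that
$$\sum_{b\le j<b'}(y_j+\delta)\ge-(2/\theta)\ln b'.$$
The block lengths increase, so summation by parts gives
$$\sum_{b_0\le j<b'}j^D(y_j+\delta)\ge-(2/\theta)\,b'^D\ln b'.$$
Thus the sum of $r_i+4\delta$ up to any time $n$ in block $b'$ is at least $-\big((2/\theta)\ln b'+R\big)b'^D$. As $n$ grows like $b'^{D+1}$, this is at least $-k_1-\delta n$ for a constant $k_1$ independent of $T$. Take $k=\max(k_0,k_1)$. ∎

## VI. Limit Values

We write $\mathrm{Val}^G$ for $\mathrm{Val}^G(\mathsf{Gain}\cap O)$. A state is *live* if it is the target of a non-terminal edge. Let $P$ be the set of live states of least priority. For $z\in[0,1]^P$, the game $G_P(z)$ makes every edge into a state $t\in P$ terminal, with payoff $z(t)$. It has fewer live priorities than $G$.

**Lemma 18.** *Suppose that the priority of $P$ is odd. Then $\mathrm{Val}^G=\mathrm{Val}^{G_P(z^*)}$, where $z^*$ is the least fixed point of the monotone map $z\mapsto\mathrm{Val}^{G_P(z)}|_P$.*

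*Proof.* For $z=\mathrm{Val}^G|_P$, Lemma 1 gives $\mathrm{Val}^G=\mathrm{Val}^{G_P(z)}$. So $z$ is a fixed point, and $\mathrm{Val}^G\ge\mathrm{Val}^{G_P(z^*)}$. Conversely, Min concatenates nearly optimal strategies of $G_P(z^*)$. Infinitely many phases mean infinitely many visits to $P$, which violates $\mathsf{PAR}$. Apply Lemma 2. ∎

Let $X\in[0,1]^V$, and let $u>0$ be an entry of $X$. The *class game* $G_{X,u}$ has the states $s$ with $X(s)=u$. Each edge to any other state $t$ becomes terminal, with payoff $X(t)$. For $X=\mathrm{Val}^G$, Lemma 1 shows that $G_{X,u}$ has value $u$ everywhere and is $u$-fair.

**Lemma 19.** *Suppose that all thresholds are non-strict and that the priority of $P$ is even. Then $\mathrm{Val}^G$ is the greatest $X$ such that every class game $G_{X,u}$ satisfies the following at level $u$.*

1. *If the edges into its states in $P$ are made terminal with payoff $u$, every state has value at least $u$.*
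2. *It passes the balance test.*
3. *It passes the boost test, unless all costs of $G$ are zero.*

*Proof.* The vector $\mathrm{Val}^G$ satisfies condition 1 by Lemma 1, and conditions 2 and 3 by Lemma 11. Now let $X$ be any vector that satisfies them.

*Within a class.* We show that $G_{X,u}$ has value at least $u$ everywhere. Max plays rounds $j=1,2,\dots$, with $\delta_j=1/j$. Round $j$ consists of three $\varepsilon8^{-j}$-good phases.

- *Boost.* By Lemma 15, he collects energy $H_j$, respecting $(k_j,k'_j,\delta_j)$. With zero costs he skips this phase, and we put $k_j=k_j'=0$.
- *Visit.* By condition 1 and Lemma 9, he plays until an edge into $P$ is taken, respecting $(l_j,l_j,\delta_j)$ for some $l_j$.
- *Wait.* By Lemma 17, he plays for $T_j$ steps, respecting $(w_j,w_j,\delta_j)$.

Lemma 15 needs the certificates to form a semi-algebraic set. This follows from the zero-cost case of Theorem 6, which is proved below without Lemma 15.

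The numbers $k_j$, $l_j$ and $w_j$ depend on neither $H_j$ nor $T_j$. So we can first choose $H_j=l_j+w_j+k_{j+1}+1$, which determines $k'_j$. Then we choose $T_j\geq 1$ with
$$T_j\ \ge\ j\sum_{i\le j+1}(k'_i+l_i+w_i).$$

Consider a run with infinitely many rounds. It visits $P$ infinitely often, so it satisfies $\mathsf{PAR}$. With initial energy $k_1$, round $j$ starts with energy at least $k_j$, and the energy never becomes negative. So the run lies in $\mathsf{Gain}$. At a time $n$ in round $j+1$ we have $n\ge T_j$. Each reward sum is therefore at least $-n/j$, minus the sum of the current $\delta$ over the first $n$ steps. Both terms are $o(n)$, so the run satisfies $\mathsf{MP}(0)$. Lemma 2 proves the claim.

*Between classes.* In $G$, Max plays nearly optimally in the current class game and starts a new phase whenever the class changes. He gives up where $X=0$. Up to the summable errors, the outcomes relative to $X$ form a bounded submartingale, so they converge almost-surely. As $X$ has finitely many entries, there are almost-surely finitely many class changes. Lemma 2 gives $\mathrm{Val}^G\ge X$. ∎

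**Lemma 20.** *Let $O_\eta$ arise from $O$ by replacing each strict condition "$>0$" with "$\ge\eta$". Then $\mathrm{Val}(\mathsf{Gain}\cap O)=\lim_{\eta\downarrow0}\mathrm{Val}(\mathsf{Gain}\cap O_\eta)$.*

*Proof.* The limit $Y$ is at most the left side. For her $j$-th phase, Min picks $\eta\le1/j$ such that $\mathrm{Val}(\mathsf{Gain}\cap O_\eta)$ is within $\varepsilon2^{-j-1}$ of $Y$. The phase returns after the first step at which some strictly constrained reward has average below $\eta$, taken over the whole play so far.

A run on which this never happens lies in $O$ if and only if it lies in $O_\eta$. So Lemma 1, applied to $\mathsf{Gain}\cap O_\eta$, lets her keep the expected outcome at most $Y(s)+\varepsilon2^{-j}$. If there are infinitely many phases, some strict condition fails. Apply Lemma 2. ∎

*Proof of Theorem 6.* The first claim follows from Lemma 9. We show more generally that $\mathrm{Val}^G$ is an effectively semi-algebraic function of the rewards and the terminal payoffs. Limits are first-order definable, so by Lemma 20 we may assume that all thresholds are non-strict.

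First consider games with zero costs, by induction on the number of live priorities. If no state is live, the values are those of matrix games. Otherwise apply Lemma 18 or Lemma 19. Least fixed points and greatest solutions are first-order definable, and there are finitely many partitions of $V$ into classes. In Lemma 19, condition 1 is definable by induction, condition 2 is first-order, and condition 3 is void.

Now allow arbitrary costs. For $g>0$, the statement "$h$ is a $\rho$-certificate for $g\cdot\mathit{cost}$" is definable. To see this, take a disjunction over the possible sets of edges with $\Delta\ne0$. Each disjunct concerns a finite game, in which the stop option is an extra action of Min. All runs of this game lie in $\mathsf{Gain}$, so its costs can be replaced by zero. This justifies the use of Lemma 15 and makes the boost test definable. The same induction now applies to all games. ∎

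## VII. Almost-Sure and Limit-Sure Winning

As in [1], a small credit suffices if Max can either win or raise his energy until the limit value becomes relevant. We express this by a game in which he wins by gaining one spare unit.

**Definition 21.** Let $c:V\to\mathbb N\cup\{\infty\}$, and let $C=\{s:c(s)<\infty\}$. The *surplus game* $H_c$ has state set $C$ and objective $O$. An edge $e$ from $s$ to $t$ stays non-terminal if $c(s)+\mathit{cost}(e)=c(t)$. It becomes terminal with payoff $1$ if the left side is larger, and with payoff $0$ if it is smaller.

An action of Max is *safe* if, whatever Min does, it cannot produce a terminal edge of payoff $0$. The game $H_c^{\mathrm{safe}}$ allows only safe actions. The game $G|C$ restricts $G$ to $C$ and to those actions of Max that cannot leave $C$.

**Lemma 22.** *The pair $(s,k)$ is (1) limit-sure, (2) positive or (3) almost-sure if and only if there is a function $c$ with $c(s)\le k$ such that every $t\in C$ satisfies, respectively:*

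1. *$\mathrm{LVal}(t)=1$, and $t$ has value $1$ in $H_c$.*
2. *$\mathrm{LVal}(t)>0$, and $t$ has positive value in $H_c$.*
3. *$t$ has a safe action, limit value $1$ in $G|C$, and value $1$ in $H_c^{\mathrm{safe}}$.*

*The finite values of $c$ can be chosen to be at most $|V|(W+1)$.*

*Proof.* **($\Rightarrow$).** Let $c(t)$ be the least credit with the property in question. Cut the game from $(t,c(t))$ at the first edge that is terminal in $H_c$.

In case 1, the finitely many edges of payoff $0$ lead to configurations whose values are bounded away from $1$. By Lemma 1, $H_c$ must have value $1$. In case 2, they lead to configurations of value $0$, so the value of $H_c$ is at least $v(t,c(t))>0$. In both cases $\mathrm{LVal}(t)\ge v(t,c(t))$.

In case 3, an almost-surely winning strategy never risks leaving the set of almost-sure configurations. It is therefore a strategy in $G|C$, and until it gains a surplus it is one in $H_c^{\mathrm{safe}}$. It wins both games almost-surely.

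**($\Leftarrow$).** For cases 1 and 2, let $\lambda$ be the least value in $H_c$, and put
$$m_j=\inf\{v(t,n):t\in C,\ n\ge c(t)+j\}.$$
By playing as in $H_c$ until he gains a surplus, Max ensures $m_j\ge\lambda m_{j+1}$. Also $m_j$ tends to $\min_{t\in C}\mathrm{LVal}(t)$. Hence $m_0=1$ in case 1, and $m_0>0$ in case 2.

For case 3, consider the countable game on the configurations $(t,n)$ with $n\ge c(t)$, in which Max may only use actions that cannot leave this set. Define $m_j$ as above from the values of $O$ in this game. Safe actions are always allowed, so $m_j\ge m_{j+1}$. All actions of $G|C$ are allowed when $n\ge W+\max_Cc$, so $m_j\to1$. Thus every configuration has value $1$.

A standard restart argument (cf. [21]) now gives an almost-sure strategy. Max starts a strategy that guarantees probability $3/4$. Let $Z_n$ be the probability of $O$ that it still guarantees after $n$ steps. Against every strategy of Min this is a submartingale, so it falls below $1/2$ with probability at most $1/2$. If it never does, then $O$ holds almost-surely by Lévy's zero-one law. Max starts afresh whenever $Z_n<1/2$. Almost-surely this happens only finitely often, and $O$ is prefix-independent.

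**The bound.** Sort the finite values of $c$, together with $0$. If two consecutive numbers differ by more than $W+1$, lower all values above this gap by one. This changes neither $C$ nor $H_c$. Repeat until no such gap is left. ∎

*Proof of Theorem 7(1).* There are finitely many candidates for $c$. For each of them, the conditions of Lemma 22 are effectively semi-algebraic in $\vartheta$, by the proof of Theorem 6. ∎

## VIII. Approximating the Value

**Lemma 23.** *For rational $\vartheta$ and $\varepsilon\in(0,1)$, one can compute a $K$ such that $v(s,K)\ge\mathrm{LVal}(s)-2\varepsilon$ for all $s$.*

*Proof.* Compute $X=\mathrm{LVal}$. Let $\Gamma$ be the least positive difference between its entries, or $1$ if there is none. Put $J=\lceil3/(\varepsilon\Gamma^2)\rceil$. The class games of $X$ are fair, so they pass the boost test. Their certificates are definable by computable formulas with algebraic coefficients. By Lemma 15 we can compute a credit $k$ that suffices for $(\varepsilon/J)$-good boosting in all of them. Put $K=J(k+W)$.

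Given $H$, Max runs the boosting phase of the current class, and starts a new one at each class change. He gives up where $X=0$, and at the $J$-th class change. Unless he gives up, his energy stays non-negative.

Let $Z_0=X(s)$. Let $Z_j$ be the outcome of the $j$-th phase in its class game, or $Z_{j-1}$ if there is no such phase. Each increment has conditional expectation at least $-\varepsilon/J$. Hence
$$\mathbb EZ_J\ge X(s)-\varepsilon\qquad\text{and}\qquad\sum_{j\le J}\mathbb E(Z_j-Z_{j-1})^2\le1+2\varepsilon\le3.$$So $J$ class changes occur with probability at most $3/(J\Gamma^2)\le\varepsilon$.

If a phase returns at a state $t$, Max has energy at least $H$ and switches to a nearly optimal strategy for $v(t,H)$. Therefore $v(s,K)\ge X(s)-2\varepsilon-\|X-v(\cdot,H)\|$. Let $H\to\infty$. ∎

*Proof of Theorem 7(2).* Take $K\ge k$ as in Lemma 23, and store the energy levels $0,\dots,K$ in the states. An edge that takes the energy below $0$ becomes terminal with payoff $0$. An edge into $t$ that takes it above $K$ becomes terminal with payoff $\mathrm{LVal}(t)$. By Lemma 1, the value of this finite game for $O$ is within $2\varepsilon$ of $v(s,k)$. It is a computable algebraic number, by the proof of Theorem 6. Rescale $\varepsilon$. ∎

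## IX. Lower Bounds

Known hardness results apply already without rewards. The almost-sure and limit-sure problems are at least as hard as mean-payoff games [1]. Comparing a limit value with a rational number subsumes the same question for concurrent reachability games, which is hard for the square-root-sum problem [25]. Comparing $v(s,k)$ with a rational number subsumes the termination threshold problem for one-counter MDPs, which is hard for the Positivity problem of linear recurrences [26]. An exact version of Theorem 7(2) would therefore decide Positivity.

## X. Conclusions and Future Work

The conjunction of one energy condition, a parity condition and lim-inf mean-payoff thresholds can be solved in finite concurrent stochastic games. Limit values and the qualitative problems admit exact algorithms, including at critical thresholds, and values at a given credit can be approximated.

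Our algorithms use nested quantifier elimination, and we have not determined the complexity of these problems. Nor does the method cover several energy dimensions. Lemma 11 holds for any number of weights, but the quadratic term of a certificate controls the fluctuations of only one linear combination of them. Lemma 17 covers the other directions with the slack $\delta$, which mean-payoff conditions tolerate and energy conditions do not.
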